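# Tight subproblem complexity of the sum of linear ratios problem for every spread of the denominators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to a factor $2^{O(p)}$, how many subproblems are needed to minimize a sum of $p$ linear ratios over a polytope with additive error $\varepsilon$. Suppose that each ratio varies by at most $R$ and each denominator by a factor of at most $\kappa$, and put $\mu=\min\{pR/\varepsilon,\sqrt{pR\ln\kappa/\varepsilon}\}$. We give a branch-and-bound algorithm that solves at most $(C(1+\mu))^{p-1}$ linear programs. Conversely, every algorithm that accesses the feasible set through quasiconvex subproblems, even a randomized one, needs $\lfloor c\mu\rfloor^{p-1}$ of them in the worst case. Here $c$ and $C$ are absolute constants. In particular, the best bound that depends only on the ranges of the ratios is $(\Theta(pR/\varepsilon))^{p-1}$. For explicit input of sparse encoding length $L$, with $p$ fixed and $R\le1$, the strong exponential time hypothesis implies that a running time $L^a\varepsilon^{-\theta}$ with $a\ge1$ requires $\theta\ge(p-1)/2$ and $a+\theta\ge p-1$. Our algorithm attains this trade-off, up to logarithmic factors and an absolute additive constant in $a$.

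**Keywords:** sum of linear ratios; global optimization; image space branch-and-bound; lower bounds; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32, 90C60

## 1. Introduction

We study the problem

$$(\mathrm{FP}):\begin{cases}\min\ G(x)=\sum\limits_{i=1}^{p}\omega_i(x),\qquad \omega_i(x)=\dfrac{u_i(x)}{v_i(x)},\\ \text{s.t. }\ x\in D=\{x\in \mathbb R^n\mid Ax\le b,\ x\ge 0\}.\end{cases}$$

Here $p\ge2$, the functions $u_i,v_i$ are affine, $A$ has $m$ rows, and $D$ is nonempty and bounded. A denominator that does not vanish on $D$ has constant sign, so we assume $v_i>0$ on $D$. We write $G^*$ for the optimal value and call $x\in D$ *$\varepsilon$-optimal* if $G(x)\le G^*+\varepsilon$. The *range* and the *spread* of an instance are

$$R=\max_i\Big(\max_D\omega_i-\min_D\omega_i\Big),\qquad \kappa=\max_i\frac{\max_Dv_i}{\min_Dv_i}.$$

One ratio can be minimized by one linear program [2], whereas two ratios are already NP-hard [3]. Global methods for small $p$ and large $n$ fall into three groups.

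- Image space and related outer space methods search a space whose dimension depends only on $p$ [4–7]. For such a method, Li, Wang and Zhao [1] gave an iteration bound of order $(2pR/\varepsilon)^p$.
- Approximation schemes for fixed $p$ solve a linear program at each point of a grid [8–10].
- Methods with second-order relaxations replace $1/\varepsilon$ by $1/\sqrt\varepsilon$ in each branching direction. This is classical for quadratic programs [11]. It has been used for (FP) in [12], with constants that depend on the data.

Stronger convex relaxations are studied in [13], and minimax bounds for parametric methods with a single ratio in [14].

The bound of [1] is notable because the denominators do not occur in it. It cannot be compared directly with a second-order bound, since $\kappa$ may be exponential in the input length. Cutting $D$ into pieces on which the denominators are comparable only suggests a bound of order $(\ln\kappa/\sqrt\varepsilon)^{p-1}$. This leaves two questions. Can one have the halved exponent with no dependence on the denominators? If not, what is the true dependence?

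We show that both are answered by the quantity

$$\mu=\min\left\{\frac{pR}{\varepsilon},\ \sqrt{\frac{pR\ln\kappa}{\varepsilon}}\right\}.\tag{1}$$

First, we give an algorithm that solves at most $(C(1+\mu))^{p-1}$ linear programs, each with $n+1$ variables and $m+4p-3$ constraints. It branches on the ratios and on the logarithms of the denominators together. Its search space has dimension $2(p-1)$, but near-optimal points occupy only a $(p-1)$-dimensional part of that space.

Second, we prove that $\lfloor c\mu\rfloor^{p-1}$ subproblems are necessary when $D$ is accessed through a solver for quasiconvex programs. Both constants are absolute, so the bounds match in $p$, $R$, $\kappa$ and $\varepsilon$ simultaneously, up to a factor $2^{O(p)}$. In this model, the exponent $p$ of [1] can be lowered by one and no further, unless the denominators enter the bound.

Third, we treat algorithms that may read all the data. Under the strong exponential time hypothesis (SETH), we determine the trade-off between input length and accuracy for every fixed $p$, up to an absolute constant in the exponent of the input length.

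We know of no earlier matching bounds in terms of $\kappa$. Several ingredients are classical. The relaxation is one of McCormick's inequalities [15]. The counting argument is a discrete form of Minty's parametrization of monotone sets [16]. The adversary follows the resisting oracles of [17] and the hiding sets of [18]. The reduction from satisfiability uses the folding construction of [19,20], disjunctive formulations [21], and the splitting of variables into blocks from [22]. Forcing integrality through a parabola goes back at least to [3].

Section 2 derives a mixing identity and the linear relaxation. Section 3 presents and analyzes the algorithm. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

## 2. Mixing identity and linear relaxation

Put $d=p-1$ throughout. The upper bound and both lower bounds rest on the following form of Chebyshev's covariance identity.

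**Lemma 1.** Let $(\lambda_j)$ be a probability vector, let $\rho_j\in\mathbb R$ and $V_j>0$, and put $\pi_j=\lambda_jV_j/\sum_k\lambda_kV_k$. Then

$$\frac{\sum_j\lambda_jV_j\rho_j}{\sum_j\lambda_jV_j}-\sum_j\lambda_j\rho_j=\sum_j\pi_j\sum_k\lambda_k(\rho_j-\rho_k)\frac{V_j-V_k}{V_j+V_k}.\tag{2}$$

**Proof.** Let $c_{jk}=(\rho_j-\rho_k)(V_j-V_k)/(V_j+V_k)$, which is symmetric in $j$ and $k$. The left side of (2), multiplied by $\sum_j\lambda_jV_j$, equals

$$\frac12\sum_{j,k}\lambda_j\lambda_k(\rho_j-\rho_k)(V_j-V_k)=\frac12\sum_{j,k}\lambda_j\lambda_kc_{jk}(V_j+V_k)=\sum_{j,k}\lambda_jV_j\lambda_kc_{jk}.\qquad\diamond$$

Define the relative denominators $t_i(x)=v_i(x)/v_p(x)$. For $x,y\in D$, put

$$c_i(x,y)=\big(\omega_i(x)-\omega_i(y)\big)\tanh\frac{\ln t_i(x)-\ln t_i(y)}2 .$$

**Theorem 1.** If $x$ and $y$ are $\eta$-optimal, then $\sum_{i=1}^dc_i(x,y)\ge-2\eta$.

**Proof.** The point $z=(v_p(y)x+v_p(x)y)/(v_p(x)+v_p(y))$ lies in $D$. Since $u_i$ and $v_i$ are affine,

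$$\omega_i(z)=\frac{t_i(x)\omega_i(x)+t_i(y)\omega_i(y)}{t_i(x)+t_i(y)}=\frac{\omega_i(x)+\omega_i(y)+c_i(x,y)}2.$$

The second equality is (2) with two equal weights. Also $c_p=0$, because $t_p=1$. Summing over $i$ gives $\sum_{i\le d}c_i(x,y)=2G(z)-G(x)-G(y)\ge-2\eta$. ⋄

We want to branch on $\ln t_i$. To keep the subproblems rational, we replace the exponential function by

$$E(s)=2^{\lfloor s\rfloor}(1+s-\lfloor s\rfloor),\qquad s\ge0.$$

This is an increasing continuous bijection onto $[1,\infty)$. Away from the integers, the derivative of $\ln E$ lies in $[1/2,1]$. Hence

$$\tfrac12|s-s'|\le|\ln E(s)-\ln E(s')|\le|s-s'|.\tag{3}$$

For $i\le d$, define

$$\alpha_i^0=\min_D\omega_i,\quad R_i=\max_D\omega_i-\alpha_i^0,\quad t_i^0=\min_Dt_i,\quad s_i(x)=E^{-1}\big(t_i(x)/t_i^0\big),\quad S_i=\max_Ds_i.$$

The constants here are obtained from $4d$ single-ratio programs. Since $t_i$ varies by a factor of at most $\kappa^2$, (3) gives

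$$S_i\le4\ln\kappa.\tag{4}$$

A *grid* is given by positive integers $M_1,\dots,M_d$. Its mesh sizes and errors are

$$\delta_i=R_i/M_i,\qquad h_i=S_i/M_i,\qquad\eta_i=\delta_i\min\{1,h_i\},\qquad\eta=\sum_{i=1}^d\eta_i.$$

A *cell* $\Omega=\Omega(j,l)$ is indexed by integer vectors $j,l$ with $0\le j_i,l_i<M_i$. For this cell put

$$\alpha_i=\alpha_i^0+j_i\delta_i,\qquad t_i^-=t_i^0E(l_ih_i),\qquad t_i^+=t_i^0E((l_i+1)h_i),$$

$$D(\Omega)=\{x\in D\mid\alpha_iv_i\le u_i\le(\alpha_i+\delta_i)v_i,\ \ t_i^-v_p\le v_i\le t_i^+v_p,\ \ i\le d\}.$$

The polytopes $D(\Omega)$ cover $D$. Our relaxation on a cell is

$$(\mathrm{LP}_\Omega):\quad\min_{x\in D(\Omega)}\ \psi_\Omega(x)=\sum_{i=1}^d\alpha_i+\frac{u_p(x)+\sum_{i=1}^d\big(u_i(x)-\alpha_iv_i(x)\big)/t_i^+}{v_p(x)}.$$

The objective is a single linear ratio. The Charnes–Cooper substitution $(y,y_0)=(x,1)/v_p(x)$ [2] turns this problem into a linear program with $n+1$ nonnegative variables and $m+4d+1$ constraints.

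**Theorem 2.** For every $x\in D(\Omega)$, we have $\psi_\Omega(x)\le G(x)\le\psi_\Omega(x)+\eta$.

**Proof.** Since $(u_i-\alpha_iv_i)/v_p=(\omega_i-\alpha_i)t_i$,

$$G-\psi_\Omega=\sum_{i=1}^d(\omega_i-\alpha_i)(1-t_i/t_i^+).$$

On $D(\Omega)$, the first factor lies in $[0,\delta_i]$. By (3), the second lies between $0$ and $1-\exp(-h_i)\le\min\{1,h_i\}$. ⋄

**Remark 1.** The proof of [1, Theorem 4] takes the ratios at the relaxed solution to lie in the current rectangle. The relaxation used there does not impose this when a denominator has coefficients of both signs. We read the bound of [1] with these linear inequalities added, as they are in $D(\Omega)$. None of our proofs depends on that bound.

## 3. Algorithm and its computational complexity

### 3.1. Branching rule and near-optimal cells

Fix $\varepsilon>0$. The grid of depth $0$ has $M_1=\dots=M_d=1$. If the grid of depth $k$ has $\eta>\varepsilon$, we take the first index $i$ for which $\eta_i$ is largest and double $M_i$. This defines the grid of depth $k+1$ and splits each cell into four children. Thus $\prod_iM_i=2^k$ at depth $k$.

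Doubling $M_i$ divides $\eta_i$ by a factor between $2$ and $4$. The process therefore stops at a depth $k^*$ where $\eta\le\varepsilon$. An index was maximal when it was last doubled, and the maximum never increases. Hence, at every depth,

$$M_i\ge2\quad\Longrightarrow\quad\eta_i\ge\tfrac14\max_{i'}\eta_{i'}>0.\tag{5}$$

There are $4^k$ cells of depth $k$. The next theorem shows that, for fixed $p$, only about the square root of this number matter.

**Theorem 3.** Let $k\le k^*$, and let $\eta$ be the error at depth $k$. At most $664^d\,2^k$ cells $\Omega$ of depth $k$ have an $\eta$-optimal point in $D(\Omega)$.

**Proof.** Call these cells good, and group them by the vector $j+l$. There are at most $\prod_i(2M_i-1)\le2^d2^k$ groups. It suffices to show that each group has at most $332^d$ good cells.

Let $\Omega(j,l)$ and $\Omega(j',l')$ be distinct good cells of one group, with $\eta$-optimal points $x$ and $y$. Put $w=j-j'=l'-l$. We claim that

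$$c_i(x,y)\le\eta_i\big(1-|w_i|/5\big),\qquad i\le d.\tag{6}$$

If $w_i=0$, then (3) gives $|c_i(x,y)|\le\delta_i\tanh(h_i/2)\le\eta_i$.

If $w_i\ge1$, then

$$\omega_i(x)-\omega_i(y)\ge(w_i-1)\delta_i,\qquad s_i(y)-s_i(x)\ge(w_i-1)h_i.$$

So $c_i(x,y)\le0$, which settles the case $w_i=1$. For $w_i\ge2$, (3) gives $\ln t_i(y)-\ln t_i(x)\ge h_i/2$. Since $\tanh$ is increasing and concave on $[0,\infty)$ and $\tanh(1/4)>1/5$,

$$c_i(x,y)\le-(w_i-1)\delta_i\tanh(h_i/4)\le-(w_i-1)\eta_i/5.$$

The case $w_i\le-1$ is symmetric, so (6) holds.

Summing (6) and applying Theorem 1 gives $\sum_i\eta_i|w_i|\le15\eta\le15d\max_i\eta_i$. If $w_i\ne0$, then $M_i\ge2$. Thus (5) yields $\|w\|_1\le60d$.

Within a group, a cell is determined by its vector $w$ relative to one fixed good cell. The number of integer vectors with $\|w\|_1\le60d$ is at most

$$2^d\binom{61d}{d}\le(122e)^d\le332^d.\qquad\diamond$$

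### 3.2. Ratio–denominator branch-and-bound algorithm (Algorithm RDBB)

To *evaluate* a cell $\Omega$, solve $(\mathrm{LP}_\Omega)$. If it is infeasible, set $LB(\Omega)=+\infty$. Otherwise, let $x^\Omega$ be an optimal solution and $LB(\Omega)$ its value. If $G(x^\Omega)<UB$, set $\bar x=x^\Omega$ and $UB=G(x^\Omega)$.

**Step 0.** Compute $\alpha_i^0,R_i,t_i^0,S_i$ for $i\le d$, and set $UB=+\infty$. Evaluate the cell $\Omega^0$ of depth $0$, and set $T=\{\Omega^0\}$.

**Step 1.** Discard from $T$ every cell with $LB(\Omega)\ge UB-\varepsilon$. If $T$ is empty, return $\bar x$.

**Step 2.** Select a cell of $T$ with the smallest lower bound. Replace it by its four children, evaluate them, and go to Step 1.

An *iteration* is one execution of Step 2.

### 3.3. Convergence and number of linear programs

**Theorem 4.** Algorithm RDBB returns an $\varepsilon$-optimal solution after at most

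$$664^d\,2^{k^*}\le664^d\prod_{i=1}^d\max\{1,2\mu_i\}\tag{7}$$

iterations, where $\mu_i=\min\{dR_i/\varepsilon,\sqrt{dR_iS_i/\varepsilon}\}$. In total, it solves at most $(C(1+\mu))^{p-1}$ linear programs, where $C$ is an absolute constant.

**Proof.** By Theorem 2, every evaluated feasible cell satisfies

$$UB\le G(x^\Omega)\le LB(\Omega)+\eta,\tag{8}$$

where $\eta$ is the error at its depth. Cells of depth $k^*$ are therefore discarded at once, and the algorithm stops.

Fix a global minimizer $x^*$. It always belongs to $D(\Omega')$ for some cell $\Omega'$ that is in $T$ or has been discarded, and $LB(\Omega')\le G^*$. If $\Omega'$ has been discarded, then $UB-\varepsilon\le G^*$, because $UB$ never increases. At termination, this shows that $\bar x$ is $\varepsilon$-optimal.

Next, every selected cell $\Omega$ has $LB(\Omega)\le G^*$. If $\Omega'\in T$, this follows from the selection rule. Otherwise, $LB(\Omega)<UB-\varepsilon\le G^*$. By (8), the point $x^\Omega$ is $\eta$-optimal. Theorem 3 now bounds the number of iterations by $\sum_{k<k^*}664^d2^k\le664^d2^{k^*}$.

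The number $M_i$ is doubled only when $\eta_i>\varepsilon/d$, which means $M_i<\mu_i$. So $M_i\le\max\{1,2\mu_i\}$ at depth $k^*$, and (7) follows.

Finally, (4) gives $\mu_i\le2\mu$. The number of linear programs is thus at most $4d+1+4(664(1+4\mu))^d$. ⋄

### 3.4. Running time

For rational data, let $L$ be the length of the *sparse encoding*, which lists the nonzero coefficients and their positions in binary. The notation $\tilde O$ hides powers of $\log(2/\varepsilon)$ and factors that depend only on $p$.

**Theorem 5.** There is an absolute constant $a_0$ with the following property. Fix $p\ge2$, and consider rational instances with $R\le1$ and tolerances $\varepsilon=1/N_0$, where $N_0$ is a positive integer.

(i) For every $\theta\in[(p-1)/2,\,p-1]$, Algorithm RDBB runs in time $\tilde O(L^{a_0+p-1-\theta}\varepsilon^{-\theta})$.

(ii) For every $\sigma\in[0,1]$, it runs in time $\tilde O(L^{a_0}\varepsilon^{-(1+\sigma)(p-1)/2})$ on instances with $\ln\kappa\le2\varepsilon^{-\sigma}$.

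**Proof.** Clear the denominators in each row of $(A,b)$ separately. A row of encoding length $L'$ becomes an integer row of norm $2^{O(L')}$. By Hadamard's inequality and Cramer's rule, every vertex of $D$ has a common denominator and numerators bounded by $2^{O(L)}$.

Affine functions and linear ratios attain their extrema at vertices. Hence $\ln\kappa=O(L)$, and the numbers of Step 0 have $O(L)$ bits. By (4), $S_i=O(L)$. All cell endpoints therefore have $O(L+\log(1/\varepsilon))$ bits.

Linear programming takes polynomial time [23], so each evaluation costs $\tilde O(L^{a_0})$ for an absolute constant $a_0$. The set $T$ is kept in a balanced search tree. By Theorem 4, the total time is $\tilde O(L^{a_0}(1+\mu)^d)$, which gives (ii). For (i), bound a minimum by a weighted geometric mean:

$$\min\{\varepsilon^{-d},(L/\varepsilon)^{d/2}\}\le L^{d-\theta}\varepsilon^{-\theta}.\qquad\diamond$$

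## 4. Lower bound on the number of subproblems

The lower bound allows much more general subproblems than Algorithm RDBB uses.

**Definition 1.** A *subproblem algorithm* knows the ratios and the matrix $A$, but learns about $b$ only through queries. A query consists of a convex set $X\subseteq\mathbb R^n$ and a quasiconvex function $f:X\to\mathbb R$. The solver returns a minimizer of $f$ on $X\cap D$, together with the list of constraints of $D$ active there, or reports that no minimizer exists. The algorithm may be adaptive and randomized, and all other computation is free.

Let $Q(p,R,\kappa,\varepsilon)$ be the least worst-case number of queries with which such an algorithm finds an $\varepsilon$-optimal point with probability at least $1/2$. It must do so for every valid solver and every instance with $p$ ratios, range at most $R$ and spread at most $\kappa$.

Linear programs, convex programs and single-ratio programs over convex parts of $D$ are all queries. So are the corresponding bound-tightening problems used for region reduction.

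Our hard instances have the form of the education investment model in [1, Section 5]. They are sums of homogeneous ratios on the simplex $\Sigma=\{x\ge0\mid\sum_jx_j=1\}$, built so that every diversified investment is bad.

**Lemma 2.** Let $\mu$ be given by (1), and suppose that $k=\lfloor\mu/2592\rfloor\ge1$. There are $n\ge6k^{p-1}$ and a sum $G$ of $p$ ratios on $\Sigma\subset\mathbb R^n$, with range at most $R$ and spread at most $\kappa$, such that:

(i) every vertex of $\Sigma$ attains the minimum $G_0$ of $G$ on $\Sigma$;

(ii) $G(x)>G_0+\varepsilon$ whenever $x\in\Sigma$ and $\max_jx_j\le1/2$.

**Proof.** Put $M=432k\le\mu/6$. The coordinate sum takes at most $pM$ values on $\{0,\dots,M-1\}^p$. Some value is therefore taken by at least $M^{p-1}/p$ points. Among these points, choose a maximal set $Z$ whose pairwise $\ell_1$-distances exceed $p$.

The number of $w\in\mathbb Z^p$ with $\|w\|_1\le p$ is at most $\sum_{w\in\mathbb Z^p}2^{p-\|w\|_1}=6^p$. Since $p6^p\le72^{p-1}$ for $p\ge2$,

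$$n=|Z|\ge\frac{M^{p-1}}{p6^p}\ge(6k)^{p-1}\ge6k^{p-1}.$$

Index the variables by $Z$. With $q=\kappa^{1/M}$, define

$$u_i(x)=\frac RM\sum_{z\in Z}z_iq^{z_i}x_z,\qquad v_i(x)=\sum_{z\in Z}q^{z_i}x_z,\qquad i=1,\dots,p.$$

On $\Sigma$, we have $0\le\omega_i\le R$ and $1\le v_i\le\kappa$. The number $G_0=(R/M)\sum_iz_i$ does not depend on $z\in Z$, and it is the value of $G$ at every vertex.

Put $\tau=(q-1)/(q+1)$. Apply (2) with $\lambda=x$, $\rho_z=Rz_i/M$ and $V_z=q^{z_i}$. For all $z,z'$,

$$(\rho_z-\rho_{z'})\frac{V_z-V_{z'}}{V_z+V_{z'}}\ge\frac{R\tau}M|z_i-z_i'|.$$

An average with weights $\pi$ is at least its smallest term. So there is a number $y_i$ with

$$\omega_i(x)-\frac RM\sum_zz_ix_z\ge\frac{R\tau}M\sum_zx_z|y_i-z_i|.$$

Sum over $i$ and use the triangle inequality:

$$G(x)-G_0\ge\frac{R\tau}M\sum_zx_z\|y-z\|_1\ge\frac{R\tau}{2M}\sum_{z,z'}x_zx_{z'}\|z-z'\|_1\ge\frac{pR\tau}{2M}\Big(1-\sum_zx_z^2\Big).$$

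This proves (i).

Under the hypothesis of (ii), $\sum_zx_z^2\le1/2$. Moreover,

$$\tau=\tanh\frac{\ln\kappa}{2M}\ge\frac34\min\Big\{1,\frac{\ln\kappa}{2M}\Big\}.$$

From $\mu\ge6M$, we get $pR\ge6M\varepsilon$ and $pR\ln\kappa\ge36M^2\varepsilon$. Hence

$$G(x)-G_0\ge\min\Big\{\frac{3pR}{16M},\frac{3pR\ln\kappa}{32M^2}\Big\}\ge\frac98\,\varepsilon.\qquad\diamond$$

**Theorem 6.** There are absolute constants $c,C>0$ such that, for all $p\ge2$, $R>0$, $\kappa\ge1$ and $\varepsilon>0$,

$$\lfloor c\mu\rfloor^{p-1}\le Q(p,R,\kappa,\varepsilon)\le(C(1+\mu))^{p-1}.$$

**Proof.** Algorithm RDBB is a subproblem algorithm, so Theorem 4 gives the upper bound. For the lower bound, take $c=1/2592$. We may assume $k=\lfloor c\mu\rfloor\ge1$. Use the ratios of Lemma 2 on the polytopes

$$D_0=\{x\in\Sigma\mid x_l\le1/2\text{ for all }l\},\qquad D_j=\{x\in\Sigma\mid x_j\le1,\ x_l\le1/2\text{ for }l\ne j\},$$

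where $j=1,\dots,n$. Each $D_j$ differs from $D_0$ in one entry of $b$ and contains the $j$th vertex of $\Sigma$. By Lemma 2, an $\varepsilon$-optimal point of $D_j$ has $x_j>1/2$. No point is therefore $\varepsilon$-optimal for two indices $j\ge1$.

Fix a valid solver for $D_0$. We claim that its answer to a query $(X,f)$ is also valid for $D_j$, for all but at most three indices $j$. Consider

$$Y=\{y\in X\mid f(y)<f(x)\text{ for every }x\in X\cap D_0\}.$$

This set is convex and disjoint from $D_0$. Suppose that it contains $y\in D_j$ and $y'\in D_l$ with $j\ne l$. Then $y_j>1/2$ and $y_l'>1/2$, so $y_j'<1/2$. Some point of the segment $[y,y']$ has $j$th coordinate $1/2$. That point lies in $D_0$, a contradiction. Hence $Y$ meets at most one $D_j$.

If $Y$ misses $D_j$, then every point of $X\cap D_j$ is matched or improved by a point of $X\cap D_0$. A minimizer for $D_0$ is then a minimizer for $D_j$. Likewise, if there is no minimizer for $D_0$, there is none for $D_j$.

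A returned point has at most two coordinates equal to $1/2$. For every other index $j$, the list of active constraints is the same in $D_0$ and $D_j$. This proves the claim.

Let the solver for $D_j$ repeat the answer for $D_0$ whenever that answer is valid. Take an algorithm with at most $N$ queries, and fix its random choices. Its runs on $D_0$ and $D_j$ coincide for all but at most $3N$ indices $j$. The common output is correct for at most one further index.

Averaging over the random choices gives $3N+1\ge n/2\ge3k^{p-1}$. Since $N$ is an integer, $N\ge k^{p-1}$. ⋄

**Remark 2.** Once $\ln\kappa\ge pR/\varepsilon$, we have $\mu=pR/\varepsilon$. A bound that is valid for all denominators is therefore at least $\lfloor cpR/\varepsilon\rfloor^{p-1}$. In particular, the factor $p$ inside the power in the bound of [1] cannot be removed in this model.

The quantity $\mu$ also has a meaning that involves no model of computation. It governs how many global minimizers can be separated by barriers higher than $\varepsilon$.

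**Theorem 7.** Consider instances with $p$ ratios, range at most $R$ and spread at most $\kappa$. The largest possible number of connected components of $\{x\in D\mid G(x)\le G^*+\varepsilon\}$ that contain a global minimizer lies between $\lfloor c\mu\rfloor^{p-1}$ and $(C(1+\mu))^{p-1}$.

**Proof.** In Lemma 2, the $\varepsilon$-optimal set is covered by the disjoint relatively open sets $\{x\in\Sigma\mid x_j>1/2\}$. Each of them contains a global minimizer. This gives the lower bound.

Suppose that two global minimizers lie in the same $D(\Omega)$, where $\Omega$ has depth $k^*$. The linear ratio $\psi_\Omega$ is at most $G^*$ at both points, hence on the segment between them. By Theorem 2, the whole segment is $\varepsilon$-optimal. The number of components in question is thus at most the number of cells of depth $k^*$ that contain a global minimizer. Theorem 3 and (7) give the upper bound. ⋄

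## 5. Lower bound for explicitly given instances

An algorithm that reads $b$ solves the instances $D_j$ of Section 4 easily. We now show that, under SETH, reading the data does not remove the effect of the denominators. SETH [24] states that there is no $c'<1$ such that, for every $k$, the $k$-SAT problem in $N$ variables can be solved in time $O(2^{c'N})$. By a *formula* we mean a binary tree of AND and OR gates with literals at its leaves.

The following lemma stores $k+r$ bits in one ratio and one linear term. Each of the first $k$ bits doubles the range and the size of the description. Each of the other $r$ bits divides the tolerance by four.

**Lemma 3.** Let $k,r\ge0$ be integers, and put $K=2^k$ and $H=2^r$. In time $K(k+r+2)^{O(1)}$, one can write down the sparse encoding of a polytope $P$ in nonnegative variables and of affine functions $U,V,W,X_1,\dots,X_{k+r}$ with the following properties on $P$.

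(i) $1\le V\le4^K$, $\ 0\le W\le U/V\le2K$, and $0\le X_l\le1$ for all $l$.

(ii) Every vector in $\{0,1\}^{k+r}$ is the value of $X$ at a point with $U/V=W$.

(iii) If $U/V-W\le\gamma/H^2$, then every $X_l$ is within $7\gamma$ of $\{0,1\}$.

**Proof.** *One slot.* Given $\lambda\ge0$, consider variables $\xi_l,\zeta_l,z_l$ for $l=1,\dots,r$. Write $y_l=\xi_1+\dots+\xi_l$, with $y_0=0$, and impose

$$\xi_l+\zeta_l=(2^l-1)\lambda-2y_{l-1},\qquad0\le z_l\le\xi_l,\qquad0\le\lambda-z_l\le\zeta_l.\tag{9}$$

Define

$$w=y_r/H,\qquad v=\lambda+w,\qquad u=w+H^{-2}\sum_{l=1}^r(2^l-1)\xi_l.$$

The system is homogeneous, and $\lambda=0$ forces all its variables to vanish.

Let $\lambda=1$. Then (9) gives $0\le y_l\le2^l-1$. Hence $0\le w\le1$, $1\le v\le2$ and $0\le u\le2w\le v$. Using $y_r^2=\sum_l\xi_l(2y_{l-1}+\xi_l)$, we obtain

$$g:=\frac uv-w=\frac1{H^2v}\sum_l\xi_l\zeta_l\ge\frac1{2H^2}\sum_lz_l(1-z_l).\tag{10}$$

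Every $z\in\{0,1\}^r$ occurs with $g=0$. To see this, note that $2^l-1-2y_{l-1}\ge1$. For $l=1,\dots,r$ in turn, assign this whole amount to $\xi_l$ if $z_l=1$, and to $\zeta_l$ otherwise.

*Combining slots.* Take $K$ copies of (9), indexed by $j=0,\dots,K-1$, with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. In this proof, $u_j,v_j,w_j$ denote the functions of copy $j$. Put

$$U=\sum_j4^j(u_j+2jv_j),\qquad V=\sum_j4^jv_j,\qquad W=\sum_j(w_j+2j\lambda_j).$$

For $l\le k$, let $X_l$ be the sum of those $\lambda_j$ for which the $l$th binary digit of $j$ is $1$. For $l\le r$, let $X_{k+l}$ be the sum of the $K$ copies of $z_l$.

The coefficients $4^j$ are not written out. We introduce nonnegative variables with

$$V^{(j)}=v_j+4V^{(j+1)},\qquad U^{(j)}=u_j+2jv_j+4U^{(j+1)},\qquad U^{(K)}=V^{(K)}=0,$$

and use $U=U^{(0)}$ and $V=V^{(0)}$. This gives the stated size and construction time.

*Verification.* Property (ii) follows by putting all the weight on one slot.

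For a general point of $P$, consider the slots with $\lambda_j>0$. Let bars denote their variables divided by $\lambda_j$, and let $g_j$ be the corresponding value of (10). Put $\rho_j=2j+\bar w_j$ and $V_j=4^j\bar v_j$. Then

$$U=\sum_j\lambda_jV_j(\rho_j+g_j),\qquad V=\sum_j\lambda_jV_j,\qquad W=\sum_j\lambda_j\rho_j.$$

For $j>j'$, we have $\rho_j-\rho_{j'}\ge1$ and $V_j\ge2V_{j'}$. Lemma 1 therefore gives

$$\frac UV-W\ge\sum_j\pi_j\Big(g_j+\frac{1-\lambda_j}3\Big)\ge0.\tag{11}$$

Also $1\le V_j\le4^K$ and $0\le\rho_j\le\rho_j+g_j\le2j+1$. Each $X_l$ is an average, with weights $\lambda_j$, of numbers in $[0,1]$. This proves (i).

Under the hypothesis of (iii), (11) gives a slot $j$ with $g_j\le\gamma/H^2$ and $1-\lambda_j\le3\gamma$. By (10), each $\bar z_l$ of this slot satisfies $\bar z_l(1-\bar z_l)\le2\gamma$, so it is within $4\gamma$ of $\{0,1\}$. Each coordinate of $X$ differs by at most $1-\lambda_j$ from the corresponding digit of $j$ or variable $\bar z_l$. This proves (iii). ⋄

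**Theorem 8.** Fix $p\ge2$, a rational $\sigma\in[0,1]$, and real numbers $a\ge1$ and $\theta\ge0$ such that

$$\sigma a+\theta<\frac{(1+\sigma)(p-1)}2.\tag{12}$$

Suppose that an algorithm finds a rational $\varepsilon$-optimal solution in time $\tilde O(L^a\varepsilon^{-\theta})$ for all rational instances with $p$ ratios, $R\le1$ and $\ln\kappa\le2\varepsilon^{-\sigma}$, where $1/\varepsilon$ is a positive integer. Then there is $c'<1$ such that satisfiability of formulas with $N$ variables and $\ell$ leaves can be decided in time $2^{c'N}\ell^{O(1)}$. In particular, SETH fails.

**Proof.** After adding fewer than $d$ unused variables, we may assume $N=d\nu\le\ell+d$ for an integer $\nu$. Put

$$k=\Big\lfloor\frac{2\sigma\nu}{1+\sigma}\Big\rfloor,\qquad r=\nu-k,\qquad\gamma=\frac1{20\ell},\qquad\varepsilon=\frac\gamma{2pKH^2},$$

with $K=2^k$ and $H=2^r$. Take the product of $d$ copies of the polytope of Lemma 3. Identify its $N$ functions $X_l$ with the Boolean variables.

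For each node $o$ of the formula, add a variable $\phi_o\in[0,1]$ with the following constraints.

- At a leaf, $\phi_o$ equals $X_l$ or $1-X_l$, according to the literal.
- At an AND gate, $\phi_o$ is at most the variable of each child.
- At an OR gate, $\phi_o$ is at most the sum of the variables of the two children.

The resulting polytope $D$ is nonempty, since all gate variables may be zero. On $D$, minimize

$$G=\frac1{2pK}\left[\sum_{i=1}^d\frac{U_i}{V_i}+\Big(1-\phi_{\rm root}-\sum_{i=1}^dW_i\Big)\right],$$

where $i$ indexes the copies. This is a sum of $p$ ratios, the last with denominator $1$.

Lemma 3(i) gives $G\ge0$, $R\le1$ and $\ln\kappa\le2K$. Our choice of $k$ gives $k\le\sigma(k+2r)$, so $K\le(KH^2)^\sigma\le\varepsilon^{-\sigma}$. The assumed algorithm therefore applies.

Suppose that the formula is satisfiable. By Lemma 3(ii), with the $\phi_o$ set to the truth values of a satisfying assignment, $G^*=0$. At any $\varepsilon$-optimal point, each of the nonnegative quantities $U_i/V_i-W_i$ and $1-\phi_{\rm root}$ is then at most $\gamma/H^2$. By Lemma 3(iii), rounding changes each $X_l$ by at most $7\gamma$.

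By induction on the formula, a node that is false under the rounded assignment has $\phi_o$ at most $7\gamma$ times the number of leaves in its subtree. Since $\phi_{\rm root}\ge1-\gamma>7\gamma\ell$, the root is true. We can thus decide satisfiability by rounding the output and evaluating the formula.

The construction time and the length $L$ are at most $K\ell^{O(1)}$. Moreover, $1/\varepsilon=O(\ell KH^2)$, and

$$K\le2^{2\sigma\nu/(1+\sigma)},\qquad KH^2=2^{2\nu-k}\le2\cdot2^{2\nu/(1+\sigma)}.$$

The values to be rounded can be read from the leaf variables of the output. Since $a\ge1$, the total time is $2^{c'N}\ell^{O(1)}$ with

$$c'=\frac{2(\sigma a+\theta)}{(1+\sigma)d},$$

and $c'<1$ by (12). A CNF formula of fixed clause width has polynomially many leaves once repeated clauses are removed. As $c'$ does not depend on the width, SETH fails. ⋄

**Corollary 1.** Assume SETH, and fix $p\ge2$. If all rational instances with $p$ ratios and $R\le1$ can be solved to error $\varepsilon$ in time $\tilde O(L^a\varepsilon^{-\theta})$, with $a\ge1$ and $\theta\ge0$, then

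$$\theta\ge\frac{p-1}2\qquad\text{and}\qquad a+\theta\ge p-1.$$

Conversely, for every pair $a,\theta\ge0$ satisfying these two inequalities, Algorithm RDBB runs in time $\tilde O(L^{a+a_0}\varepsilon^{-\theta})$.

**Proof.** Apply Theorem 8 with $\sigma=0$ and with $\sigma=1$. For the converse, apply Theorem 5(i) with $\min\{\theta,p-1\}$ in place of $\theta$. ⋄

**Remark 3.** The time estimate in [1, Remark 1] is a function of $p$ and $R/\varepsilon$ multiplied by the cost of one linear program. Under SETH, every estimate of this form has accuracy exponent at least $p-O(1)$, whatever the algorithm. For spreads $\ln\kappa\le2\varepsilon^{-\sigma}$, Theorems 5(ii) and 8 show in the same way that the best exponent is $(1+\sigma)p/2-O(1)$.

## 6. Conclusions

In the subproblem model, the worst-case complexity of (FP) is the $(p-1)$th power of

$$1+\min\left\{\frac{pR}{\varepsilon},\ \sqrt{\frac{pR\ln\kappa}{\varepsilon}}\right\},$$

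up to a factor $2^{O(p)}$ and an additive constant. For fixed $p$ and $R$, the accuracy exponent rises from $(p-1)/2$ to $p-1$ as $\ln\kappa$ grows from a constant to $1/\varepsilon$, and then stays there. One branch-and-bound algorithm attains the bound throughout. Under SETH, the same transition holds for explicitly given instances, up to an additive constant in the exponent.

These are worst-case results. We have not optimized the constants $c$ and $C$, and we make no claim about numerical performance. It remains open to find the sharp constants and to remove the additive term $a_0$ from Corollary 1.
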